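# Finding the *K* shortest hyperpaths in an acyclic hypergraph by substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nielsen, Pretolani and Andersen showed that the $K$ shortest hyperpaths in an acyclic directed hypergraph of size $\kappa$ can be found in $O(\kappa K)$ time. Their theorem concerns the value and distance weighting functions, with nonnegative weights and multipliers and unit-cost arithmetic. We give a simpler, self-contained proof under the same assumptions. Substituting the weight equations into one another, starting at the target, produces a tree whose leaves are the hyperpaths. This tree serves as its own priority queue: the next hyperpath is found by walking from the root to a leaf and back, in $O(\kappa)$ worst-case time. One argument covers both weighting functions.

*Keywords:* Directed hypergraphs, $K$ shortest hyperpaths, Ranked enumeration, Tournament trees.

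## 1 Introduction

In a directed hypergraph a node may be reached from several nodes jointly, and hyperpaths take the place of paths; see Gallo, Longo, Pallottino, and Nguyen [5]. Hyperpaths in acyclic hypergraphs describe routing strategies in stochastic time-dependent networks (Pretolani [14]), policies in finite-horizon Markov decision processes (Nielsen and Kristensen [12]) and chemical synthesis plans (Fagerberg et al. [3]). Since such models seldom capture every requirement, a ranked list of solutions is often wanted.

Nielsen, Andersen, and Pretolani [11] found the $K$ shortest hyperpaths in an acyclic hypergraph with $n$ nodes and size $\kappa$ in $O(n\kappa K)$ time. Nielsen, Pretolani, and Andersen [13, Theorem 6] reduced this to $O(\kappa K)$ for the value and distance weighting functions, with nonnegative data and unit-cost arithmetic. Theirs is the only earlier proof of this bound known to us. It splits the problem into shortest hyperpath problems on subhypergraphs, which are reoptimized by means of a separate *end-tree* formula for each weighting function. The subproblems are encoded in a branching tree, selected from a heap, and rebuilt when selected.

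In this paper we prove the same theorem from two observations. First, the weight equations are linear, in the ordinary or the max-plus sense. Fixing a hyperarc is therefore just a substitution in a linear form, and evaluating the form gives the weight of the best completion. Second, the tree of all substitutions is exponentially large, but the degrees along any one branch add up to at most the number of hyperarcs. We can therefore afford to search it from the root for every hyperpath. That single walk selects the hyperpath, constructs it and evaluates its alternatives. No end-tree formulas, subhypergraphs, heap or rebuilding procedure are needed.

Several ingredients are borrowed. Branching backwards from the target is taken from [11, 13]. Our coefficients $f$ are the quantities $f^\eta$ and $l^\eta$ of [13], and our equation (5) is the counterpart of Theorem 5 there. Treating sums and maxima by one algebra is classical (Carré [1]), and for the value function our numbers $\delta(e)$ are analogues of the sidetrack costs of Eppstein [2]. The search is tournament selection (Knuth [8, Section 5.2.3]), with minima passed back up the tree as in Korf [9]. The closest data structure we know is the gradually built trie of Shi, Bieber, and Sutton [15], which stores sums instead of minima in order to sample without replacement. Our contribution is to combine these ideas into a short proof.

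In related work, Ghosh et al. [6] rank the solutions of acyclic AND/OR structures by best-first search, and Flerova, Marinescu, and Dechter [4] do so for graphical models. Kurita and Mann [10] list hyperpaths, unranked, by backtracking from the target. Huang and Chiang [7] rank derivation trees. That is a different problem, since two occurrences of a node in a derivation may use different hyperarcs.

Section 2 contains the definitions and the two properties of the substitution tree that we need. Section 3 gives the algorithm and the main theorem, and Section 4 concludes.

## 2 Directed hypergraphs

Let $\mathcal H=(\mathcal V,\mathcal E)$ be a *directed hypergraph* with $n$ nodes and $m$ hyperarcs. Each hyperarc $e$ has a nonempty *tail* $T(e)\subset\mathcal V$ and a *head* $h(e)\in\mathcal V\setminus T(e)$. The *backward star* of a node is $BS(v)=\{e: h(e)=v\}$. The *size* of $\mathcal H$ is $\kappa=\sum_e(|T(e)|+1)$, and as in [13] we assume $\kappa>n$. Arithmetic operations, comparisons and pointer operations have unit cost.

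Throughout, $\mathcal H$ is *acyclic*. That is, its nodes have a *valid ordering*, in which the tail nodes of every hyperarc precede its head. We fix one, found by topological sorting in $O(\kappa)$ time. We also fix a source $s$ and a target $t\ne s$; for $t=s$ the only hyperpath is the empty one.

### 2.1 Hyperpaths

We identify a hyperpath with its set of hyperarcs.

**Definition 1** A set of hyperarcs is *feasible* if it can be listed as $e_1,\dots,e_q$ with $h(e_q)=t$ and

$$T(e_i)\subseteq\{s,h(e_1),\dots,h(e_{i-1})\},\qquad i=1,\dots,q.$$

An *$s$-$t$ hyperpath* is a feasible set that is minimal under inclusion.

By minimality, no hyperarc of a hyperpath has head $s$, and no two have the same head.

### 2.2 The shortest hyperpath problem

Each hyperarc has a weight $w(e)\ge0$. A hyperpath $\pi$ determines node weights $W_\pi$ by $W_\pi(s)=0$ and, for $e\in\pi$,

$$W_\pi(h(e))=w(e)+\sum_{u\in T(e)}a_e(u)W_\pi(u)\qquad\text{or}\qquad W_\pi(h(e))=w(e)+\max_{u\in T(e)}W_\pi(u).$$

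The first rule, with given multipliers $a_e(u)\ge0$, is the *value* weighting function. The second is the *distance* weighting function. The *weight* of $\pi$ is $W_\pi(t)$.

To treat the two rules together, we use the following notation on the nonnegative reals.

| | $x\oplus y$ | $x\otimes y$ | unit $\mathbf 1$ of $\otimes$ | $a_e(u)$ |
|---|---|---|---|---|
| value | $x+y$ | $xy$ | $1$ | as given |
| distance | $\max\{x,y\}$ | $x+y$ | $0$ | $w(e)$ |

In both rows the operations are associative, commutative and nondecreasing, $\otimes$ distributes over $\oplus$, and $0\oplus x=x$. We let $\otimes$ bind more tightly than $\oplus$. Introduce a variable $X_u$ for each node, and put

$$L_e=w(e)\oplus\bigoplus_{u\in T(e)}a_e(u)\otimes X_u .$$

Both rules now read

$$W_\pi(h(e))=L_e(W_\pi),\qquad e\in\pi. \tag{1}$$

We begin with the usual forward pass [5]. Delete the hyperarcs in $BS(s)$, set $W(s)=0$, and visit the other nodes $v$ in the valid ordering. Delete from $BS(v)$ the hyperarcs that have a deleted tail node. If none is left, delete $v$. Otherwise set

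$$W(v)=\min_{e\in BS(v)}L_e(W). \tag{2}$$

For $e\in BS(v)$, let $\delta(e)=L_e(W)-W(v)$ for the value function, and $\delta(e)=L_e(W)$ for the distance function. Since $L_e(W)\ge W(v)$, in both cases $\delta(e)\ge0$ and

$$L_e(W)=W(v)\oplus\delta(e). \tag{3}$$

The pass takes $O(\kappa)$ time. By induction along the list in Definition 1, it deletes no node or hyperarc of any hyperpath. If it deletes $t$, there is thus nothing to find. Otherwise we work in the remaining hypergraph, where $s$ is the first node and $BS(v)\neq\emptyset$ for all $v\ne s$.

### 2.3 The substitution tree

A *form* is an expression

$$\Phi=C\oplus\bigoplus_{u\in P}f(u)\otimes X_u$$

with nonnegative $C$ and $f(u)$, where $P$ is a nonempty set of nodes, called *pending*. For $v\in P$ and $e\in BS(v)$, substituting $L_e$ for $X_v$ and collecting terms gives another form. Apart from a change in $C$, the effect is

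$$P:=(P\setminus\{v\})\cup T(e),\qquad f(u):=f(u)\oplus f(v)\otimes a_e(u)\quad\text{for } u\in T(e), \tag{4}$$

where a node that was not yet pending starts from $f(u)=0$. A node stays pending until its variable is replaced, even if its coefficient is zero.

**Definition 2 (substitution tree)** The vertices of the *substitution tree* are sequences $\sigma$ of hyperarcs, each carrying a form $\Phi_\sigma$. The root $\rho$ is the empty sequence, with form $\mathbf 1\otimes X_t$. If $s$ is the only pending node of $\Phi_\sigma$, then $\sigma$ is a leaf. Otherwise $\sigma$ *branches on* the pending node $v$ that comes last in the valid ordering. It has one child $\sigma e$ for each $e\in BS(v)$, whose form is obtained by substituting $L_e$ for $X_v$ in $\Phi_\sigma$.

Each substitution replaces the last pending node by earlier ones. Hence *the nodes branched on along a branch are distinct*, and the tree is finite.

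**Theorem 1** *The leaves, regarded as sets of hyperarcs, are exactly the $s$-$t$ hyperpaths, each occurring once.*

**Proof** Every leaf is feasible. Indeed, its first hyperarc has head $t$, and each tail node other than $s$ becomes pending and so is the head of a later hyperarc. The reversed sequence therefore satisfies Definition 1.

Every feasible set $A$ contains a leaf. To find one, descend from the root using only hyperarcs of $A$. This is always possible: the node $v\ne s$ branched on is either $t$ or a tail node of a hyperarc of $A$, and so is the head of a hyperarc of $A$.

Finally, two different leaves part at some vertex, where they take different hyperarcs with the same head. The heads within a leaf are distinct, so neither leaf contains the other. These three facts show that the leaves are the minimal feasible sets, without repetition. ■

Let $b(\sigma)=\Phi_\sigma(W)$ be the number obtained by setting each $X_u$ to $W(u)$. We count a leaf as lying below itself.

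**Theorem 2** *The least weight of a leaf below $\sigma$ is $b(\sigma)$. If $\sigma$ branches on $v$, and $f(v)$ is the coefficient of $X_v$ in $\Phi_\sigma$, then*

$$b(\sigma e)=b(\sigma)\oplus f(v)\otimes\delta(e),\qquad e\in BS(v). \tag{5}$$

**Proof** Let $R$ be the contribution to $b(\sigma)$ of the terms that do not contain $X_v$. Then

$$b(\sigma)=R\oplus f(v)\otimes W(v),\qquad b(\sigma e)=R\oplus f(v)\otimes L_e(W).$$

By (3) and distributivity this gives (5). By (2) and monotonicity it gives $b(\sigma)=\min_e b(\sigma e)$.

It remains to show that $b(\pi)$ is the weight of $\pi$ when $\pi$ is a leaf. By (1), none of the substitutions leading to $\pi$ changes the value of the form at $W_\pi$. Hence $\Phi_\pi(W_\pi)=W_\pi(t)$. The only variable in $\Phi_\pi$ is $X_s$, and $W_\pi(s)=0=W(s)$. Thus $b(\pi)=\Phi_\pi(W)=W_\pi(t)$. ■

## 3 Finding the *K* shortest hyperpaths

The task is to output $K$ distinct $s$-$t$ hyperpaths, each of least weight among those not output before it. If there are fewer than $K$, all are to be output in this order.

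Procedure *K-SHPsubst*, shown in Figure 1, stores only the vertices of the substitution tree that it has visited, together with their children. A stored vertex holds a number *key* and pointers to its stored children. Forms are not stored. In each *round* (lines 5–7) the global variables $P$ and $f$ follow the current branch by rule (4), so on entry to *next*$(\sigma)$ they are those of $\Phi_\sigma$. The constant $C$ is never needed.

```
 1  procedure K-SHPsubst(H, s, t, K)
 2     compute W and δ as in Section 2.2; if (t is deleted) then STOP;
 3     store the root ρ with key(ρ) := W(t);
 4     for (k := 1 to K) do
 5        if (key(ρ) = ∞) then STOP;
 6        P := {t}; f(u) := 0 for all u ≠ t; f(t) := the unit of ⊗;
 7        next(ρ);
 8     end for
 9  end procedure

10  procedure next(σ)
11     v := the last node of P;
12     if (v = s) then { OUTPUT σ; key(σ) := ∞; return; }
13     if (σ is visited for the first time) then
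14        for (e ∈ BS(v)) do store σe with key(σe) := key(σ) ⊕ f(v) ⊗ δ(e);
15     choose e ∈ BS(v) with least key(σe);
16     update P and f by (4);
17     next(σe);
18     key(σ) := min { key(σe′) : e′ ∈ BS(v) };
19  end procedure
```

Figure 1: Ranking hyperpaths in the substitution tree.

**Theorem 3** *Let $\mathcal H$ be acyclic, with nonnegative weights and multipliers. For both the value and the distance weighting function, procedure* K-SHPsubst *finds the $K$ shortest $s$-$t$ hyperpaths, in nondecreasing order of weight, in $O(\kappa K)$ time at unit cost per operation. Moreover, the preprocessing and each single round take $O(\kappa)$ time in the worst case.*

**Proof** We show that the following holds between rounds.

> (∗) For each stored vertex $\sigma$, $key(\sigma)$ is the least weight of a leaf below $\sigma$ that has not been output, or $\infty$ if there is none.

Initially (∗) holds by Theorem 2, since $b(\rho)=W(t)$. By (∗) and Theorem 1, the procedure stops on line 5 exactly when all hyperpaths have been output.

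Consider a round with $key(\rho)<\infty$. When a vertex $\sigma$ is first visited, no leaf below it has been output, so $key(\sigma)=b(\sigma)$. By Theorem 2, line 14 then gives each child the key $b(\sigma e)$, as (∗) requires. So (∗) holds throughout the descent, and the child chosen on line 15 has the same key as its parent. The descent therefore ends at a leaf with key $key(\rho)$. By (∗) and Theorem 1, this leaf is a shortest hyperpath among those not yet output. Its output affects (∗) only at the leaf and its ancestors, and lines 12 and 18 correct their keys from the bottom up.

For the running time, keep $f$ and the indicator of $P$ in arrays, which line 6 resets in $O(n)$ time. The last pending node moves only backwards, so line 11 takes $O(n)$ time in the whole round. The output is read from the recursion stack in $O(n)$ time. The remaining work in a call that branches on $v$ and chooses $e$ is $O(|BS(v)|+|T(e)|)$. The nodes $v$ in one round are distinct, and hence so are the hyperarcs $e$. A round thus takes $O(n+m+\kappa)=O(\kappa)$ time, as does the preprocessing. ■

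A round stores at most $m$ new vertices, so the procedure uses $O(\kappa+mK)$ space. If desired, one may store only the visited vertices, at most $n$ per round, each with a list of its visited children. The value $b(\sigma)$ is then passed down the recursion, and the keys of the unvisited children are recomputed from (5) in $O(|BS(v)|)$ time at each visit. This gives $O(\kappa+nK)$ space with the same time bound.

## 4 Conclusion

We have reproved the $O(\kappa K)$ bound of Nielsen, Pretolani, and Andersen for acyclic hypergraphs, for both weighting functions and under their assumptions. The proof uses only substitution in a linear form and the fact that a branch meets each backward star at most once.

Dispensing with the heap also shortens the accounting. The working paper [13] bounds each of up to $nK$ heap insertions by $O(\log(nK))$, so a further argument is needed to absorb their cost in $O(\kappa K)$. A heap with constant amortized insertion time would suffice, since there are at most $2^m$ hyperpaths. Here the question does not arise: the bound on a round is independent of $K$, which need not be known in advance.
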